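# Optimal Quantum Time–Space Tradeoff for the Amplitude-Domain Representation of Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The anomaly detection method ADPAAD cuts the amplitude range of each sliding window into $q$ equal subsections and represents the window by their means. Guo et al. gave a quantum subroutine for this core step, with stated cost $\tilde O(\sqrt n/\varepsilon)$ per evaluation for window length $n$ and accuracy $\varepsilon$. We determine how many queries are needed to write out the representations of all $K\ge n$ windows with $S$ qubits of memory. We assume unit stride, fixed $q\ge3$, a large enough logarithmic word size, $\varepsilon\le1/(20q)$, and at least polylogarithmic memory. Put $r=\min\{n,1/\varepsilon\}$. Up to polylogarithmic factors, the quantum cost per window is $1+\min\{r/S,(nr^2/S^3)^{1/4}\}$ and the classical cost is $1+\min\{r^2/S^2,n/S\}$. For exact means and $S\le n=K$, the optimal number $Q$ of quantum queries therefore satisfies $Q^4S^3=\tilde\Theta(n^7)$. The lower bounds allow the order of the outputs to depend on the input.

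## I. Introduction

Anomaly detection of sequences looks for stretches of a time series that differ from the rest. ADPAAD, introduced by Ren et al. [1], does this with a piecewise aggregate approximation in the amplitude domain (PAAD). It extracts subsequences with a sliding window, replaces each by the means of its amplitude subsections, and scores it by its average distance to the others.

Guo et al. [2] gave a quantum algorithm for ADPAAD. They single out the PAAD representation as the core step and offer their procedure for it as a reusable subroutine. Applied to each window in turn, its stated cost adds up to $\tilde O(K\sqrt n/\varepsilon)$. Consecutive windows share almost all their elements, so much of this work should be avoidable. With unlimited memory, reading the sequence once is enough. The question is how much can be saved by a machine with few qubits.

Several works have studied related tradeoffs between queries $Q$ and memory $S$. The closest is that of Beame, Clifford and Machmouchi [3]. They proved the classical tradeoff $QS=\tilde\Theta(n^2)$ for exact frequency moments over sliding windows, and gave a quantum algorithm with $Q^2S=\tilde O(n^3)$ for counting distinct elements. Quantum lower bounds with a fixed output schedule were proved for sorting and Boolean matrix products [4] and for systems of inequalities [5]. Input-dependent schedules were later handled for collision finding [6], linear algebra [7] and sorting [8], and through selective direct product theorems [9]. We know of no earlier tradeoff for the PAAD representation.

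In this paper, we determine the tradeoff for this step. The model is defined in Sec. II.

**Theorem 1.** Fix $q\ge3$. Let $K\ge n$, with $n$ sufficiently large, and let $m=K+n-1$. Suppose that the elements have $b$ bits, where $5\log_2m\le b=O(\log m)$, that $0\le\varepsilon\le1/(20q)$, and that $S$ is at least a suitable fixed power of $\log m$. Put
$$r=\min\{n,1/\varepsilon\},\qquad D=\min\{r/S,\sqrt{n/S}\}.$$
The number of queries necessary and sufficient to write all $K$ representations to accuracy $\varepsilon$ with memory $S$ is
$$\tilde\Theta\big(K(1+\sqrt{Dr/S})\big)\ \text{ for quantum algorithms},\qquad \tilde\Theta\big(K(1+D^2)\big)\ \text{ for randomized algorithms}.$$
The lower bounds hold even if the subsection boundaries are given for free and only the mean of the second subsection is requested.

TABLE I. Optimal queries per window for $S\le n$, up to polylogarithmic factors.

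| accuracy | classical | quantum |
|---|---|---|
| $\varepsilon\ge1/S$ | $1$ | $1$ |
| $(nS)^{-1/2}\le\varepsilon\le1/S$ | $(\varepsilon S)^{-2}$ | $(\varepsilon S)^{-1}$ |
| $1/n\le\varepsilon\le(nS)^{-1/2}$ | $n/S$ | $n^{1/4}\varepsilon^{-1/2}S^{-3/4}$ |
| $\varepsilon\le1/n$ | $n/S$ | $(n/S)^{3/4}$ |

With polylogarithmic memory, the cost $\sqrt n/\varepsilon$ per window thus drops to $\min\{\varepsilon^{-1},n^{1/4}\varepsilon^{-1/2},n^{3/4}\}$, and no further. The exponent $3/4$ reflects the fact that all boundaries are set by two moving numbers, the minimum and maximum of the window. The lower bound uses them to steer two boundaries through unrelated data. The algorithm uses them to treat windows as points in a plane.

Theorem 1 concerns writing the representations out. It does not constrain algorithms that only search for a few anomalies. Its lower bounds also apply to running time, while its upper bounds count queries only.

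The paper is organized as follows. Sec. II reviews the definitions. Sec. III proves the lower bounds. Sec. IV gives the matching algorithm and analyzes it, and Sec. V concludes. The Appendix proves a direct product lemma used in Sec. III.

## II. Review of ADPAAD

### A. Definitions

**Definition 1.** Sequence: The input is $x(1),\dots,x(m)\in\{0,\dots,C-1\}$, where $C=2^b$. Its $k$-th window is $X_k=(x(k),\dots,x(k+n-1))$, for $1\le k\le K$.

**Definition 2.** Subsection: Let $L_k$ and $H_k$ be the minimum and maximum of $X_k$. As in [1], the boundaries are equally spaced:
$$a_k^t=L_k+t(H_k-L_k)/q,\qquad 0\le t\le q.$$
The $t$-th subsection is $I_k^t=[a_k^{t-1},a_k^t)$, and the last one also contains $H_k$.

**Definition 3.** Representation: $\mu_k^t$ is the mean of the elements of $X_k$ in $I_k^t$. An estimate has accuracy $\varepsilon$ if it is within $\varepsilon C$ of $\mu_k^t$. Any value is accepted for an empty subsection.

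### B. Model of computation

We use the model of [7]. A query accesses one element of the sequence, in superposition if the algorithm is quantum. The algorithm holds $S$ qubits, including any classical memory, and performs arbitrary input-independent operations between queries. It writes one classical record $(k,t,\hat\mu_k^t)$ for each pair $(k,t)$ to a write-only tape, whenever it chooses. With probability at least $2/3$, all records must be accurate. A randomized algorithm has $S$ bits and classical queries.

Constants may depend on $q$, and a tilde hides powers of $\log m$.

## III. Lower Bound

In this section, we embed two independent counting problems in one subsection. We then show that a short stretch of computation cannot answer many windows.

### A. Preliminaries

**Lemma 3.1** (Multiple search [6, Theorem 5.1]). There is a constant $c_1$ with the following property. Let $f$ be a string of independent bits, each equal to $1$ with probability $p\le1/8$. An algorithm making $h$ quantum queries finds $M$ distinct ones of $f$ with probability at most $(c_1ph^2/M^2)^{M/2}+2^{-M}$.

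Next, let $N\le K/4$. Take *thresholds* $\alpha_i,\beta_i\in\{1,\dots,m\}$ and *labels* $u_j,v_j\in\{0,\dots,m\}$, for $1\le i,j\le N$. Define
$$y_i=\#\{j\le i:u_j\ge\alpha_i\},\qquad y_i'=\#\{j\le i:v_j\ge\beta_i\}.$$
Put $\omega=\lfloor C/(q+2)\rfloor$, so that $\omega\ge C/(2q)\ge m^5/(2q)$.

**Lemma 3.2** (Embedding). Suppose that $\alpha_i$ is nondecreasing, and that $u_j<\alpha_i$ and $v_j<\beta_i$ whenever $j\le i-\lfloor n/4\rfloor$. Then there is a sequence in which each element depends on at most one label, no boundary depends on the labels, and
$$\left|\mu^2_{4i-3}-\omega\Big(2+\frac{y_i'}{y_i+y_i'}\Big)\right|\le4m^3\qquad\text{whenever }y_i+y_i'>0.\tag{1}$$

*Proof.* Set
$$A_i=2\omega+4m\big(m(\alpha_i-1)+i\big),\qquad B_i=3\omega-2\beta_i+1,$$
$$x(4i-3)=2A_i-B_i,\qquad x(4i-2)=(q-1)B_i-(q-2)A_i.$$
For $i>N$, repeat the two values for $i=N$. Call these the low and high elements. Since $A_{i+1}-A_i\ge4m\ge2|B_{i+1}-B_i|$ and $q\ge3$, the low elements are nondecreasing and the high elements are nonincreasing.

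A position congruent to $3$ modulo $4$ carries a label $u$ and has value $2\omega+4m^2u$. A position divisible by $4$ carries a label $v$ and has value $3\omega-2v$. The two such positions among the last four of $X_{4j-3}$ carry $u_j$ and $v_j$. All others carry the label $0$.

The four kinds of elements lie within $O(m^3)$ of $\omega$, $(q+1)\omega$, $2\omega$ and $3\omega$, respectively. Hence the minimum and maximum of any window are its first low and first high element. For $k=4i-3$, this gives $a_k^1=A_i$ and $a_k^2=B_i$.

The interval $[A_i,B_i)$ contains no low or high element. It contains $2\omega+4m^2u$ exactly when $u\ge\alpha_i$, and it contains $3\omega-2v$ exactly when $v\ge\beta_i$. The window contains the labels with $i-\lfloor n/4\rfloor<j\le i$, and none with $j>i$. Its second subsection therefore holds $y_i$ elements within $4m^3$ of $2\omega$ and $y_i'$ elements within $2m$ of $3\omega$. ∎

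A query to this sequence can be simulated with two label queries.

### B. Construction

*Step 1. A linear bound.* Let $N=\lfloor K/4\rfloor$. For unknown bits $s_j$, take $u_j=2j+s_j$, $\alpha_i=2i+1$, $v_j=j$ and $\beta_i=i$. Then $y_i=s_i$ and $y_i'=1$. The two possible centers in (1) differ by $\omega/2>2\varepsilon C+8m^3$, so the output determines every $s_i$. Computing their parity takes $\Omega(N)$ quantum queries [10]. Thus $Q=\Omega(K)$ for every $S$.

*Step 2. Parameters.* For the remaining bounds, put $\kappa=64S$, $\ell_0=\lceil32\log_2m\rceil$, $r'=r/(2000q)$, and
$$d=\Big\lfloor\min\Big\{\sqrt{\frac n{24\kappa}},\ \frac{r'}{\kappa\ell_0}\Big\}\Big\rfloor.$$
If $d<\ell_0$, then $r/S=\tilde O(1)$ and Step 1 suffices. Otherwise, define
$$\ell=\min\{d,\lfloor r'/(d\kappa)\rfloor\},\qquad R=d\kappa,\qquad\lambda=d^2\kappa,\qquad\rho=R\ell.$$
Then $\ell_0\le\ell\le d$, $\lambda\le n/24$ and $\rho\le r'$. Moreover,
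$$d=\tilde\Omega(D),\qquad\rho\ge\min\{d^2\kappa,r'/2\}=\tilde\Omega(r),\tag{2}$$
because $r\ge S$ here and so $D^2S\ge r$. Let $N$ be the largest multiple of $\lambda$ not exceeding $K/4$.

*Step 3. Labels.* Divide $\{1,\dots,N\}$ into consecutive *periods* of length $\lambda$, numbered from $0$. Period $w$ owns the *classes* $wR+1,\dots,(w+1)R$.

Each index $j$ independently receives a class $\gamma(j)$. Each class of its period has probability $\ell/\lambda$, and $\gamma(j)=0$ with the remaining probability. The index also receives an independent uniform bit $s_j$. Its label is $2\gamma(j)+s_j$, or $0$ if $\gamma(j)=0$.

Call this random string of labels a *track*. The *parity* of a class is the sum modulo $2$ of the bits of its members. A track is *regular* if every class has between $\ell/2$ and $2\ell$ members. By the Chernoff bound, this holds with probability $1-o(1)$. We take $(u_j)$ and $(v_j)$ to be independent tracks.

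*Step 4. Thresholds.* For $i\le2\lambda$, set $\alpha_i=\beta_i=1$. The other indices are called *probes*, and there are at least $K/4-3\lambda\ge K/8$ of them. For a probe $i$ in period $w+2$, let
$$c_i=\lceil(i-2\lambda)/d\rceil,\qquad\alpha_i=2c_i+1,\qquad\beta_i=2c_i'+1.$$
Here $c_i$ is a class of period $w$, and $c_i'$ is a class of period $w$ still to be chosen. Lemma 3.2 applies, since $3\lambda\le\lfloor n/4\rfloor$.

We fix the $c_i'$ so that the following holds:

(∗) Any $\ell_0\kappa$ probes have at least $\kappa$ distinct values of $c_i$ or at least $\kappa$ distinct values of $c_i'$.

To see that this is possible, choose them uniformly and independently. Fix two sets $G,G'$ of $\kappa$ classes each. At most $d\kappa$ probes have $c_i\in G$, and each has $c_i'\in G'$ with probability at most $\kappa/R=1/d$. The probability that $\ell_0\kappa$ probes satisfy both conditions is at most
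$$\binom{d\kappa}{\ell_0\kappa}d^{-\ell_0\kappa}\le(e/\ell_0)^{\ell_0\kappa}<m^{-2\kappa}.$$
A union bound over $G,G'$ gives (∗). This property plays the role of the row-or-column alternative in Abrahamson's bound for matrix products [11].

### C. Complexity analysis

Let $c>0$ be a sufficiently small absolute constant. Set
$$h=c\sqrt{\lambda\kappa\ell}\quad\text{(quantum)},\qquad h=c\lambda\quad\text{(classical)}.$$

**Lemma 3.3** (Parities of hidden classes). Consider an algorithm with unlimited memory that makes at most $h$ queries to one track. It either gives up or returns a string $o$ that names $\kappa$ distinct classes. Let $g(o,\gamma)\in\{0,1\}^\kappa$ be any function. The probability that the track is regular and $g(o,\gamma)$ lists the parities of the named classes is at most $4\cdot2^{-\kappa/2}$.

The proof is in the Appendix. We apply the lemma through the slicing method of Borodin and Cook [12], in the quantum form of [4].

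(i) *An accurate record reveals a parity.* For a probe $i$, the first track gives
$$y_i=\#\{j:\gamma(j)=c_i,\ s_j=1\}+\#\{j\le i:\gamma(j)>c_i\}.\tag{3}$$
The analogous formula holds for $y_i'$. These counts include all class members of one full period and involve at most three periods. For regular tracks, therefore, $y_i,y_i'\in[\rho/2,6\rho]$.

Within this range, changing one count and keeping the other fixed changes $y_i'/(y_i+y_i')$ by at least $(\rho/2)/(12\rho)^2=1/(288\rho)$. Since $\rho\le r/(2000q)$, the center in (1) moves by at least
$$\frac C{576q\rho}>2\varepsilon C+8m^3.$$
An accurate record for $\mu_{4i-3}^2$, together with the second track, thus determines $y_i$. Given also the class assignment $\gamma$ of the first track, it determines the parity of class $c_i$ by (3). The same holds with the tracks exchanged.

(ii) *One slice writes few accurate records.* Cut the algorithm into $J$ slices of $\lfloor h/2\rfloor$ queries, the last possibly shorter. Call a slice *productive* if both tracks are regular and its first $\ell_0\kappa$ probe records exist, concern distinct probes, and are accurate.

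First run a slice from the maximally mixed state. If it is productive, then by (∗) these records involve $\kappa$ distinct classes in one of the tracks. For each of the two cases, fix the other track and apply Lemma 3.3 with the decoder from (i). The slice is productive with probability at most $8\cdot2^{-\kappa/2}$.

On every input, the true initial state of the slice is at most $2^S$ times the maximally mixed state in the positive semidefinite order [13]. The true probability is therefore at most $2^{S+3-\kappa/2}$. The same argument applies to classical memory.

(iii) *Many slices are needed.* Suppose that $J\le K/(8\ell_0\kappa)$. Then every successful run on regular tracks contains a productive slice. The success probability is at most $o(1)+m2^{S+3-\kappa/2}<2/3$, a contradiction.

Hence $J>K/(8\ell_0\kappa)\ge3$, and so $Q=\tilde\Omega(Kh/\kappa)$. In the quantum case $h/\kappa=c\sqrt{d\rho/\kappa}$, and in the classical case $h/\kappa=cd^2$. With (2) and Step 1, this proves both lower bounds of Theorem 1. The boundaries do not depend on the tracks, so supplying them changes nothing. ∎

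## IV. Quantum Algorithm

In this section, we match the lower bounds. The algorithm groups windows whose subsections contain nearly the same elements, and it counts the shared elements once per group. The dyadic summaries adapt ideas from quantile digests [14, 15]. The gradual refinement is in the spirit of hierarchical cuttings [16].

### A. Preliminaries

**Lemma 4.1** (Multivariate mean estimation [17, Theorem 3.3]). Let $Y\in\mathbb R^s$ be a random vector with $\|Y\|_2\le1$, and suppose that a bound $L\ge\mathbb E\|Y\|_2$ is known. With $\tilde O(M)$ coherent evaluations of $Y$, one can estimate every coordinate of $\mathbb EY$ within $\sqrt L\log(s/\delta)/M$, with overall failure probability at most $\delta$.

This estimator holds one point of an $s$-dimensional grid and one value of $Y$, and takes coordinatewise medians of logarithmically many runs. For our parameters it uses $\tilde O(s)$ qubits.

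A *side* is a list of consecutive integers, read upward or downward from a given start. Fix a side and a set $P$ of at most $n$ positions. Let $\nu(\alpha)$ be the number of positions in $P$ whose element is among the first $\alpha$ integers of the side. Let $V(\alpha)$ be the pair consisting of $\nu(\alpha)$ and the sum of those elements divided by $C$. Errors in pairs are measured coordinatewise.

**Lemma 4.2** (Prefix counts). Let $0\le\alpha\le\beta<C$ and $0\le\xi\le1$. Put $u=\nu(\beta)-\nu(\alpha)$, which need not be known. The following can be done with failure probability at most $m^{-10}$.

(a) For $s\le m$ given integers $A\in[\alpha,\beta]$, estimate every $V(A)-V(\alpha)$ within $\xi u$. This takes $\tilde O(s)$ qubits and $\tilde O\big(\sqrt{|P|\min\{u+1,1/\xi\}}\big)$ queries.

(b) For $\xi>0$, build a table giving $V(A)-V(\alpha)$ within $2\xi u$ for all $A\in[\alpha,\beta]$. This takes $\tilde O(1/\xi)$ qubits and $\tilde O(\sqrt{|P|/\xi})$ queries.

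Classically, both tasks take $\tilde O(|P|)$ queries with the same memory.

*Proof.* (a) List the $u$ relevant positions from left to right, updating $s$ pairs of counters. By Grover search with doubling and bisection, the next position is found with $\tilde O(\sqrt g)$ queries if it is $g$ places away. Stop when the positions are exhausted or $\lceil1/\xi\rceil$ have been found. The Cauchy–Schwarz inequality gives the stated cost. In the first case the counters are exact.

In the second case $u\ge1/\xi$. Estimate $u$ within a factor of two by quantum counting [18], using $\tilde O(\sqrt{|P|})$ queries. The given integers cut the range into at most $s+1$ segments, over which we build a balanced binary tree.

Define a vector $Y$ with two coordinates per tree node. For a uniformly random $j\in P$, they equal $(1,x(j)/C)$ if the node contains $x(j)$, and $(0,0)$ otherwise. After division by $O(\sqrt{\log m})$, we have $\|Y\|_2\le1$ and $\mathbb E\|Y\|_2\le u/|P|$. Each required prefix is a union of $O(\log m)$ nodes. Lemma 4.1 therefore gives the required accuracy with $M=\tilde O(\xi^{-1}\sqrt{|P|/u})=\tilde O(\sqrt{|P|/\xi})$.

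(b) Start with the single interval $[\alpha,\beta]$ and perform $b$ rounds. In each round, apply (a) with accuracy $\xi/8$ to all current endpoints. This also gives an estimate $\hat u$ of $u$. Halve each interval on which the estimated increase of $\nu$ exceeds $\xi\hat u/2$.

Every interval with true increase above $\xi u$ is halved. Every halved interval has true increase above $3\xi u/16$, so at most $6/\xi$ are halved per round. A singleton has increase zero. After $b$ rounds there are thus $O(b/\xi)$ intervals, each with increase at most $\xi u$. Apply (a) once more and store the estimates at their left endpoints.

Classically, (a) is one pass over $P$, and (b) is $b+1$ passes. ∎

Call an integer interval $[\alpha,\beta]$ *$z$-crowded* if
$$\nu(\beta)-\nu(\alpha)>\nu(\alpha)/z.$$
We use three facts, for $z\ge1$.

- If an interval is not $z$-crowded, neither is any subinterval.
- There are $\tilde O(z)$ dyadic $z$-crowded intervals. Indeed, among those of one length, $\nu(\beta)$ lies in $[1,n]$ and grows by a factor above $1+1/z$ from each to the next.
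- There is a *crowding test*, costing $\tilde O(\sqrt{|P|})$ queries, that accepts every $z$-crowded interval and only $2z$-crowded intervals. It estimates both sides of the inequality within 10% by Lemma 4.2(a), and accepts if the left estimate exceeds $3/4$ of the right one.

### B. Algorithm

Choose a power of two $\sigma\le r$ with $\sigma=\tilde\Theta(\min\{S,r\})$, small enough that the $\tilde O(\sigma)$ qubits used below fit in memory. Let $n'$ be the largest number of the form $4^a\sigma$ not exceeding $n$. In this section, $d$ is the largest power of two satisfying
$$d\sigma\le r,\qquad d^2\sigma\le n'.$$
Define $i_*$ by $2^{i_*}=n'/(d\sigma)$. Put $\eta=\varepsilon/(3b+6)$ if $\varepsilon>1/n$, and $\eta=0$ otherwise.

Cover the windows by $O(K/n)$ *chunks* of $n'$ consecutive windows. Process the chunks separately, suppressing repeated outputs.

#### 1. Decompose the windows and subsections

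*Step 1.1.* Place the windows of the chunk at the leaves of a complete binary tree, with the root at level $0$. The *core* of a node is the set of positions common to its windows. Its *piece* is its core minus the core of its parent. The piece of the root is its whole core, which is nonempty.

A piece at level $j$ has at most $n2^{-j}$ positions. Each window is the disjoint union of the pieces on its path from the root.

Given the minimum and maximum on the core of a level-$i$ node, we can list $(k,L_k,H_k)$ for all its windows by traversing its subtree and reading the pieces. Such a *scan* takes $\tilde O(n2^{-i})$ queries and $\tilde O(1)$ memory. Sliding extrema were computed in small space already in [3].

*Step 1.2.* Answer the windows with $L_k=H_k$ during one scan. For any other window, let $2^p\le(H_k-L_k)/q<2^{p+1}$. Define its $t$-th *pivot* as the least multiple of $2^p$ that is at least $a_k^{t-1}$. This pivot lies in $I_k^t$.

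There are $O(b)$ values of $p$, and every pivot is within $2q\cdot2^p$ of a fixed element of the root's core. So there are only $O(b)$ candidate vectors of pivots. Run the remaining steps once for each candidate, ignoring windows with other pivots.

*Step 1.3.* The pivots define $2q$ sides: the integers at or above a pivot, and the integers below it. Each subsection is the union of initial segments of its two sides. For a given side, write $A_k\in\{0,\dots,C-1\}$ for the length of this segment. A condition $A_k\ge\tau$ compares a boundary with a fixed integer. It is therefore a half-plane condition on $(L_k,H_k)$.

#### 2. Refine groups of windows

There are stages $i=0,\dots,i_*$. A *group* at stage $i$ is specified by a level-$i$ node and by one dyadic interval $[\alpha,\beta]$ for each side and each piece on the path to that node. Its members are the node's windows whose lengths $A_k$ lie in all the corresponding intervals. The group stores an estimate of $V(\alpha)$ for each interval, and the extrema of the node's core.

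At stage $i$, a piece at level $j\le i$ has *resolution*
$$z_j=\min\{d,2^{i-j}\}.$$
It is *active* if $2^{i-j}\le d$. Groups are processed depth first. Each newly created group is scanned and is discarded if it has no members. Stage $i$ proceeds as follows.

*Step 2.1.* Divide each group of the previous stage between the two children of its node. At stage $0$, start with one group at the root. Read the new piece to update the extrema. For each side, give this piece the interval $[0,C-1]$ and the exact value $V(0)=(0,0)$.

*Step 2.2.* For each active piece and each side, apply the crowding test to its interval at its resolution $z$. If the test accepts, halve the interval into $[\alpha,\tau-1]$ and $[\tau,\beta]$, creating two groups. For the second group, estimate $V(\tau)-V(\alpha)$ by Lemma 4.2(a) on $[\alpha,\tau]$ with $\xi=\eta z/2$, and add it to the stored value. Continue until every interval has been rejected by the test.

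*Step 2.3.* If $i<i_*$ and a piece has $2^{i-j}=d$, build a table for each of its intervals by Lemma 4.2(b) with $\xi=\eta d$. Descendant groups use these tables.

#### 3. Write the representations

*Step 3.1.* After stage $i_*$, divide each group into batches of $\sigma$ members, the last possibly smaller. Collect each batch and its boundaries by a scan.

*Step 3.2.* For each active piece and each side, estimate $V(A_k)-V(\alpha)$ for the whole batch by Lemma 4.2(a) with $\xi=\eta z$. For inactive pieces, use the tables. Add the stored estimates of $V(\alpha)$.

*Step 3.3.* Read the at most $2n2^{-i_*}$ positions that lie in a window of the node but outside its core, and record their contributions exactly. For each member and subsection, add all contributions and output the estimated sum divided by the estimated count. Output $0$ if that count is zero.

### C. Complexity and error analysis

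Assume that no subroutine fails. The bounds below show that there are then $\tilde O(m)$ calls, so this has probability $1-o(1)$. A run that exceeds these bounds is aborted.

(i) *Error.* At a split in Step 2.2,
$$\nu(\tau)-\nu(\alpha)\le2\nu(\tau)/z.\tag{4}$$
For $z=1$ this is immediate. For $z\ge2$, the interval lies inside one that was not $(z/2)$-crowded at the end of the previous stage. The split therefore adds error at most $\eta\nu(\tau)\le\eta\nu(A_k)$ for each member of the second group.

An interval is halved at most $b$ times. Its final version satisfies $\nu(\beta)-\nu(\alpha)\le\nu(\alpha)/z$, so Step 3.2 adds error at most $2\eta\nu(A_k)$. In total, $V(A_k)$ is known within $(b+2)\eta\nu(A_k)\le\varepsilon\nu(A_k)/3$.

Now sum over the pieces and the two sides of a subsection with $n_k^t>0$ elements. Its count and its sum divided by $C$ both have error at most $\varepsilon n_k^t/3$. The error in the mean is at most
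$$C\,\frac{2\varepsilon/3}{1-\varepsilon/3}\le\varepsilon C.$$
When $\eta=0$, the result is exact.

(ii) *Memory.* The recursion has polylogarithmic depth, and a batch takes $\tilde O(\sigma)$ qubits. Step 2.3 occurs only if $d<2^{i_*}$. Since $n'/\sigma$ is a power of four, this implies $(2d)^2\sigma\le n'$. By maximality of $d$, we then have $r<2d\sigma<n$. Hence $r=1/\varepsilon$, $\eta>0$, and each table has size $\tilde O(1/(\eta d))=\tilde O(\sigma)$. Only $O(\log n)$ tables are held at once.

(iii) *Number of groups.* We show that stage $i$ ends with $\tilde O(2^id)$ groups.

For a node at level $j\le i$, consider all dyadic $2z_j$-crowded intervals of its piece, on all sides. Halving such an interval tests on which side of a line the point $(L_k,H_k)$ lies. This assigns $\tilde O(z_j)$ lines to the node, and they include every line used for its piece so far.

A level-$i$ node $v$ and its ancestors have $\tilde O(d)$ lines in total. Two windows of $v$ in the same face of this line arrangement belong to the same group. Faces here include edges and vertices.

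Split every window at a fixed position of the root's core. The minimum of the left part is nondecreasing in $k$, and the minimum of the right part is nonincreasing. Thus $L_k$ first rises and then falls, and similarly $H_k$ first falls and then rises. The chunk therefore divides into at most three runs on which both are monotone.

Fix one run. Choose signs so that both terms of $\varphi=\pm L\pm H$ are nondecreasing along it. Windows of the run with equal $\varphi$ have the same point $(L_k,H_k)$. Apart from at most two distinct points, the windows of $v$ in this run lie in the open strip between their least and greatest values of $\varphi$. The strips of different level-$i$ nodes are disjoint.

Let $Z_v$ be the number of pairs of lines of $v$ and its ancestors that cross inside its strip. Inserting the lines one at a time shows that $\tilde O(d)+O(Z_v)$ faces meet the strip. A pair of distinct lines crosses in at most one strip. Charging each pair to the deeper of its two nodes gives
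$$\sum_vZ_v\le\sum_{j\le i}2^j\,\tilde O(z_j)\,\tilde O(d)=\tilde O(2^id),$$
since $2^jz_j\le2^i$. Summing over the $2^i$ nodes and the three runs proves the claim.

(iv) *Queries.* Every nonempty intermediate group has a descendant at the end of its stage, and the refinement has polylogarithmic depth. Stage $i$ therefore makes $\tilde O(2^id)$ scans and subroutine calls. The number of batches is $\tilde O(2^{i_*}d)+n'/\sigma=\tilde O(2^{i_*}d)$, so Steps 3.1–3.3 can be counted with the last stage.

For an active piece, $|P|/z\le n2^{-i}$. Each call has $\min\{u+1,1/\xi\}=\tilde O(r/z)$. For the crowding test this holds because $z\le r$. For the other calls it follows from the choice of $\xi$ when $\eta>0$, and from $u\le2n/z$ when $\eta=0$. Each call thus costs $\tilde O(\sqrt{nr2^{-i}})$ queries. The total for a chunk is
$$\sum_{i\le i_*}\tilde O\Big(2^id\big(n2^{-i}+\sqrt{nr2^{-i}}\big)\Big)=\tilde O\big(nd+n\sqrt{dr/\sigma}\big)=\tilde O\big(n\sqrt{dr/\sigma}\big),$$
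where the last step uses $d\le r/\sigma$.

Classically, a call costs $\tilde O(|P|)=\tilde O(nd2^{-i})$, so a chunk costs $\tilde O(nd^2)$.

If $S\le r$, then $\sigma=\tilde\Theta(S)$ and $d=\tilde O(D)$. If $S>r$, then $d$ and $r/\sigma$ are both $\tilde O(1)$. Multiplying by the $O(K/n)$ chunks gives both upper bounds of Theorem 1. ∎

## V. Conclusion

Under the assumptions of Theorem 1, we have determined the quantum and classical query cost of writing all PAAD representations, up to polylogarithmic factors. For $\varepsilon\ge(nS)^{-1/2}$, the factor $\sqrt n$ in the subroutine of [2] can be removed by sharing work between windows, and the quantum speedup per window is quadratic. At higher accuracy a dependence on $n$ is unavoidable. For exact means and $S\le n$, the speedup is only a factor $(n/S)^{1/4}$.

The optimal dependence on a growing number of subsections remains open, as does the tradeoff for writing the anomaly scores themselves.

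## Appendix: Detailed proof of Lemma 3.3

We separate the final state according to how much the algorithm has recorded about the input, following the approach of [6, 7, 19].

Say that a set $F\subseteq\{1,\dots,N\}$ *covers* a class if it contains at least half of its members. Call $(\gamma,F)$ *heavy* if $F$ covers at least $\kappa/16$ classes, and *light* otherwise. Put
$$M=\frac{\kappa\ell}{64},\qquad p=\frac{\kappa\ell}{16\lambda}\le\frac1{16}.$$
If $\gamma$ is regular and $(\gamma,F)$ is heavy, then some set $G$ of $\kappa/16$ classes has at least $M$ members in $F$. For fixed $G$, each index independently belongs to a class of $G$ with probability at most $p$.

**Quantum algorithms.** Defer all measurements and purify the input. The final state is
$$|\Psi\rangle=\sum_{\gamma,s}\sqrt{\Pr[\gamma]\,2^{-N}}\;|\gamma\rangle|s\rangle|\psi_{\gamma,s}\rangle.$$
Write the second register in the Hadamard basis, indexed by sets $F$. For fixed $\gamma$, the amplitudes of $|\psi_{\gamma,s}\rangle$ have degree at most $h$ in $s$. Hence only sets with $|F|\le h$ occur. Write the part of $|\Psi\rangle$ with regular $\gamma$ as $|\Psi_{\rm heavy}\rangle+|\Psi_{\rm light}\rangle$.

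*The heavy part.* Fix $G$, and let $f$ be the random string of Lemma 3.1. For each index $j$, sample in advance one value of $\gamma(j)$ to use if $f_j=1$, and one outside $G$ to use if $f_j=0$. Since $\Pr[\gamma(j)\in G]\le p$, this can be done so that $\gamma$ has its correct distribution.

Simulate the algorithm, holding $s$ in uniform superposition and using two queries to $f$ per label query. Then measure $F$ and query $f$ on all its members. This takes at most $3h$ queries, and it finds $M$ ones whenever $G$ has $M$ members in $F$.

We have $ph^2/M^2=256c^2$. For small $c$, Lemma 3.1 bounds the probability of this event by $2\cdot2^{-M}$. A union bound over $G$, with $\ell\ge4\log_2m+64$, gives
$$\big\||\Psi_{\rm heavy}\rangle\big\|^2\le2m^{\kappa/16}2^{-\kappa\ell/64}\le2\cdot2^{-\kappa}.\tag{5}$$

*The light part.* Fix a regular $\gamma$ and a basis state of the algorithm's registers. This fixes $o$, the named classes, and $g(o,\gamma)$. In the Hadamard basis, the projector onto the predicted parities is
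$$\Pi=\prod_{a=1}^{\kappa}\frac{I+(-1)^{g_a}T_a}{2},$$
where $T_a$ replaces $F$ by its symmetric difference with the $a$-th named class.

The classes are disjoint and nonempty, so the $T_a$ partition the sets $F$ into orbits of size $2^\kappa$. On each orbit, $\Pi$ projects onto a single vector whose entries are $\pm2^{-\kappa/2}$.

Within an orbit, each named class has two possible intersections with $F$. They are complementary, so at most one fails to cover the class. The number of light sets in an orbit is therefore at most
$$\sum_{a<\kappa/16}\binom\kappa a\le2^{\kappa/2}.$$
By the Cauchy–Schwarz inequality, $\Pi$ multiplies the squared norm of a vector supported on light sets by at most $2^{-\kappa}2^{\kappa/2}$.

Sum over the mutually orthogonal choices of $\gamma$ and of the algorithm's basis state. The successful part of $|\Psi_{\rm light}\rangle$ has norm at most $2^{-\kappa/4}$. With (5), the probability in the lemma is at most
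$$\big(2^{-\kappa/4}+\sqrt2\,2^{-\kappa/2}\big)^2\le4\cdot2^{-\kappa/2}.$$

**Randomized algorithms.** Let $F$ be the set of queried indices. For fixed $G$, each newly queried index belongs to a class of $G$ with conditional probability at most $p$. The probability of finding $M$ such indices is at most
$$(ehp/M)^M=(4ec)^M\le2^{-M}.$$
The same union bound shows that the regular and heavy case has probability at most $2^{-\kappa}$.

In the light case, condition on $\gamma$, the algorithm's coins and the query answers. At least $15\kappa/16$ named classes have an unread member, so their parities are independent and uniform. The total probability is at most $2^{-\kappa}+2^{-15\kappa/16}\le4\cdot2^{-\kappa/2}$. ∎
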